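# Sharp Query Complexity of Zeroth-Order Quadratic Optimization via Deflated Randomized Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Chang and Chen (2025) showed that gradient descent with oblivious sketches minimizes a $\mu$-strongly convex quadratic with Hessian $A$ using $\tilde O(\mathrm{tr}(A)\mu^{-1}\ln\frac1\epsilon)$ function values, with high probability. We replace this bound by upper and lower bounds that hide no logarithms. Suppose $\mu\le\lambda_i(A)\le\Lambda_i$, and put $c_i=\min\{i,\sqrt{\Lambda_i/\mu}\,\ln\frac1\epsilon\}$. We give a sketching algorithm that uses $O(\overline Q)$ queries, where $\overline Q=(\sum_i\sqrt{c_i/i})^2$, and fails with probability at most $\exp(-\overline Q^{1/2})$. If $\Lambda_d\ge2\mu$, we prove that every adaptive randomized algorithm needs $\Omega(\sum_ic_i)$ queries.

The two bounds differ by at most a factor $O(\ln d)$. They agree up to constants, jointly in dimension, conditioning and accuracy, for trace bounds, two-level spectra, exponential decay, and power-law decay with any exponent other than $2$. When a matrix majorant of $A$ is known, the lower bound is attained for every spectrum. Without strong convexity, we obtain the exact dimension-free rates for power-law spectra with exponent $\beta>1$, $\beta\ne2$.

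**Key words:** zeroth-order optimization, randomized sketching, deflation, query complexity, direct sum

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\phi(x),\tag{1}$$
where $\phi$ is a convex quadratic with unknown Hessian $A$ and only function values are available. Many zeroth-order optimization (ZOO) methods estimate the gradient by finite differences along a few random directions. Ye, Chang and Chen (2025) treat these directions as the columns of an oblivious sketching matrix. By their Theorem 1 and Corollary 1, gradient descent with Gaussian or Rademacher sketches reduces the error by a factor $\epsilon$, with probability $1-\delta$, after
$$O\Big(\Big(\frac{\mathrm{tr}(A)}{\mu}+\frac{\|A\|}{\mu}\ln\frac T\delta\Big)\ln\frac1\epsilon\Big)\tag{2}$$
queries. Here $\mu$ is the strong convexity parameter and $T$ is the number of iterations.

In (2), an eigenvalue $\lambda_i$ costs $(\lambda_i/\mu)\ln\frac1\epsilon$ queries. This raises two questions.

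- How many queries must the $i$-th eigenvalue cost when the eigenvectors are unknown?
- Do the costs of different parts of the spectrum add up, or can one query serve several parts at once?

We show that the relevant cost is $\min\{i,\sqrt{\lambda_i/\mu}\ln\frac1\epsilon\}$, and that no algorithm can beat the sum of these costs by more than a constant factor. For example, suppose $\frac12d^{-4}\le\lambda_i\le i^{-4}$. Then (2) is of order at least $d^4\ln\frac1\epsilon$, while the true complexity is
$$\Theta\big(\min\{d^2,\ d^{4/3}\ln^{2/3}\tfrac1\epsilon+d\ln\tfrac1\epsilon\}\big).$$

### 1.1. Related Work

Nesterov and Spokoiny (2017) obtain $O(d\sqrt\kappa\ln\frac1\epsilon)$ queries for condition number $\kappa$. Accelerated coordinate descent improves this to $O(\sqrt{d\,\mathrm{tr}(A)/\mu}\ln\frac1\epsilon)$ (Lee and Sidford 2013). Yue et al. (2023) prove the trace bound in expectation. They also state the bound $O(\mathrm{tr}(A^{1/2})\mu^{-1/2}\ln\kappa\ln\frac1\epsilon)$ for a heavy-ball method; we do not use that result. All of these bounds grow polynomially with the largest eigenvalue.

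For lower bounds, the closest work is Dorn et al. (2026), who prove $\Omega(d\min\{d,\sqrt\kappa\})$ for randomized algorithms on quadratics. They view the posterior of a Wishart matrix as a density on an affine slice and use an exact trace identity for it. Both devices appear in our Lemma 5. Their bound has no factor $\ln\frac1\epsilon$ and does not address the shape of the spectrum. Wishart instances go back to Braverman et al. (2020). For matrix-vector queries, the factor $\ln\frac1\epsilon$ is proved by Dereziński, Epperly and Meyer (2026) and Shamir (2026). Wu et al. (2026) treat deterministic value queries on general smooth functions.

Our algorithm builds on several known ideas. Deflation goes back to Nicolaides (1987), and Lok and Rebrova (2025) combine it with coordinate descent. The norm bound in Lemma 1 is the standard Nyström estimate (Alaoui and Mahoney 2015; Frangella, Tropp and Udell 2023). Dereziński and Sidford (2025) show that large eigenvalues have an additive cost in the arithmetic model. Stochastic methods with long memory have been designed and analyzed through generating functions by Yarotsky and Velikanov (2024) and Yarotsky (2025). Decreasing the regularization geometrically to save a logarithm follows Allen-Zhu and Hazan (2016).

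### 1.2. Contributions

- **An upper bound without logarithmic losses.** Theorem 1 is never worse than (2), up to an absolute constant. It stays bounded when the largest eigenvalues tend to infinity. High confidence costs only an additive term.
- **A direct-sum lower bound at every small accuracy.** Theorem 2 shows that the costs of all eigenvalues add up, with an absolute constant and with the factor $\ln\frac1\epsilon$. It holds even for arbitrary adaptive linear measurements of the Hessian.
- **Exact orders.** We determine the complexity up to constants for the usual spectral models (Corollary 2), for every spectrum in a Hessian-aware model (Theorem 3), and for power laws without strong convexity (Theorem 4).

With unknown eigenvectors and decay close to $i^{-2}$, our two bounds still differ by a factor of order $\ln d$. We do not close this gap.

## 2. Problem Setting and Challenges

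### 2.1. Notations

Eigenvalues are listed in nonincreasing order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. The space of symmetric $n\times n$ matrices is $\mathbb S^n$. The letters $c,C$ denote positive absolute constants that may change from line to line. Symbols introduced inside a proof are local to it. Throughout,
$$L=\ln(1/\epsilon)\ge1 .$$

### 2.2. Assumptions

**Assumption 1.** $\phi(x)=\phi^*+\frac12(x-x^*)^\top A(x-x^*)$ with $A\succeq0$.

**Assumption 2.** Numbers $\Lambda_1\ge\dots\ge\Lambda_d\ge\mu>0$ are known such that $\mu\le\lambda_i(A)\le\Lambda_i$ for all $i$. We write $\kappa_i=\Lambda_i/\mu$.

**Assumption 3.** A query at $x$ returns $f(x)$ with $|f(x)-\phi(x)|\le\sigma$.

We take $\sigma=0$ except in Corollary 1. Define
$$c_i=\min\{i,L\sqrt{\kappa_i}\},\qquad \underline Q=\sum_{i=1}^dc_i,\qquad \overline Q=\Big(\sum_{i=1}^d\sqrt{c_i/i}\Big)^2 .$$
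Since $c_i/i$ is nonincreasing, we have $i\sqrt{c_i/i}\le\overline Q^{1/2}$. This and the Cauchy–Schwarz inequality give
$$c_i\le\overline Q/i,\qquad \underline Q\le\overline Q\le(1+\ln d)\,\underline Q.\tag{3}$$

Given a starting point $x_0$, call $\hat x$ an *$\epsilon$-solution* if $\phi(\hat x)-\phi^*\le\epsilon(\phi(x_0)-\phi^*)$. The *complexity* $Q^*$ of a class is the least query budget with which some algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every member. Algorithms may be adaptive and randomized. Their rules are only required to be Borel measurable.

### 2.3. Gradient Estimation and Its Challenges

For a quadratic and any radius $\alpha>0$,
$$u^\top\nabla\phi(x)=\frac{\phi(x+\alpha u)-\phi(x-\alpha u)}{2\alpha},\qquad u^\top Av=\frac{\phi(x+\alpha u+\alpha v)-\phi(x+\alpha u)-\phi(x+\alpha v)+\phi(x)}{\alpha^2}.\tag{4}$$
Thus, for $S\in\mathbb R^{d\times\ell}$, the estimate $SS^\top\nabla\phi(x)$ costs $2\ell$ queries.

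There are two obstacles to improving (2). First, the largest eigenvalues limit the step size, and learning $k$ eigenvectors costs about $dk$ queries. We instead minimize exactly over a random subspace of dimension $O(k)$. This costs $O(k^2)$ queries once and $O(k)$ per iteration.

Second, momentum amplifies the sketching noise. A damping rate small enough for the slowest eigenvalue lets noise accumulate at the larger ones. We therefore use a separate damping rate for each scale of the spectrum.

### 2.4. Oblivious Randomized Sketching Matrix

**Definition 1.** A random $S\in\mathbb R^{d\times\ell}$ with $\ell\le Ck$ is a *sketch of order $k$* if it has the following two properties.

- (S1) For every fixed matrix $X$ with $d$ rows, with probability at least $1-e^{-k}$,
$$\|X^\top(SS^\top-I)X\|\le\tfrac14\big(\|X\|^2+\|X\|_F^2/(2k)\big).$$
- (S2) $\mathbb E\exp\big(u^\top(SS^\top-I)v\big)\le\exp(|u|^2|v|^2/k)$ whenever $|u||v|\le k$.

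Property (S1) is the matrix product property used by Ye, Chang and Chen. Gaussian and Rademacher matrices scaled by $\ell^{-1/2}$ have it with $\ell=O(k)$ (Cohen, Nelson and Woodruff 2016). They also satisfy (S2), because $u^\top(SS^\top-I)v$ is an average of $\ell$ independent centered variables with subexponential norm $O(|u||v|)$ (Vershynin 2018, Section 2.7).

## 3. Convergence Analysis for Convex Quadratic Function

Draw a sketch $S$ of order $k$, and let the columns of $E$ be an orthonormal basis of its range. Define
$$\Pi(x)=x-E(E^\top AE)^\dagger E^\top\nabla\phi(x),\qquad \psi(x)=\phi(\Pi(x))=\min_w\phi(x+Ew).$$
By (4), $E^\top AE$ costs $O(k^2)$ queries. Each evaluation of $\Pi$ then costs $O(k)$.

**Lemma 1.** Under Assumption 1, $\psi(x)=\phi^*+\frac12(x-x^*)^\top R(x-x^*)$ with $0\preceq R\preceq A$, and $\nabla\psi(x)=\nabla\phi(\Pi(x))$. If $A\succeq\mu I$, every nonzero eigenvalue of $R$ is at least $\mu$. For any fixed $\lambda>0$ with $\lambda\ge\frac1k\sum_{i>k}\lambda_i(A)$, we have $\|R\|\le2\lambda$ with probability at least $1-e^{-k}$.

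The algorithm minimizes $\psi$. It takes a nonincreasing sequence $(r_i)_{i\le\max\{d,k\}}$ with $r_1=\dots=r_k\ge1$, which is meant to bound the eigenvalues of $R/\mu$. Put
$$J=\lfloor\log_4r_1\rfloor,\quad q_0=\sum_i\min\{r_i,1\},\quad q_j=2^j\,\#\{i:r_i\ge4^j\}\ \ (1\le j\le J),\quad P=\Big(\sum_{j=0}^J\sqrt{q_j}\Big)^2 .$$
Note that $k2^j\le q_j\le P$. The weights, frequencies and step size are
$$b_j=\tfrac12\sqrt{q_j/P}+\tfrac182^{-j/2},\qquad \omega=10^{-8}k/P,\qquad \omega_j=2^j\omega,\qquad \eta=\omega^2/\mu .$$
Then $\sum_jb_j\le1$ and $\omega_J\le10^{-8}$. We have not optimized the numerical constants. Define coefficients $K_t$ by
$$K(z)=\sum_{t\ge1}K_tz^t=\frac{z}{(1-z)^2\,m(s)},\qquad m(s)=1+\sum_{j=0}^J\frac{b_j\omega_j}{s+\omega_j},\qquad s=\frac{1-z}{1+z}.$$
Since $K$ is rational, the convolution below can be computed with $O(J+1)$ stored vectors.

**Algorithm 1** (deflated sketching with multiscale damping). Input: $x_0,\mu,k,(r_i)$ and an integer $j_0\ge0$.

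1. Draw $S$ and set up $\Pi$. Set $y=x_0$.
2. For $j=J,J-1,\dots,-j_0$, run the following stage.
   - Set $\rho=4^j\mu$, $T=\lceil10^5\,2^{-\max\{j,0\}/2}/\omega\rceil$ and $y_0=y$.
   - For $t=0,\dots,T-1$, draw a fresh sketch $S_t$ of order $k$ and set
   $$u_t=S_tS_t^\top\nabla\phi(\Pi(y_t))+\rho(y_t-x_0),\qquad y_{t+1}=y_0-\eta\sum_{\tau\le t}K_{t+1-\tau}u_\tau .$$
   - Set $y=\frac1T\sum_{t<T}y_t$.
3. Output $\hat x=\Pi(y)$.

The next lemma bounds the response of one eigendirection to its initial error and to noise. The one after it controls the accumulated noise.

**Lemma 2.** Let $\omega^2\le\theta\le1$ and $\gamma(\theta)=\max\{b_j\omega_j:\omega_j^2\le\theta\}$. The Taylor coefficients of
$$F(z)=\frac1{(1-z)(1+\theta K(z))},\qquad H(z)=\frac{K(z)}{1+\theta K(z)}$$
satisfy $\sum_tF_t^2\le72/\gamma(\theta)$ and $\sum_tH_t^2\le72/(\theta\gamma(\theta))$.

**Lemma 3.** Let $S_0,\dots,S_{T-1}$ be independent sketches of order $k$. Let $B_t$ be fixed matrices with $\|B_t\|\le\varsigma$ and $\|B_t\|_F^2\le k\varsigma^2$. Let $v_t$ depend only on $S_0,\dots,S_{t-1}$, with $\sum_t|v_t|^2\le G^2$ for a fixed number $G$. With probability at least $1-(T+1)e^{-k}$, for all $t<T$,
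$$\Big|\sum_{\tau\le t}B_\tau(S_\tau S_\tau^\top-I)v_\tau\Big|\le5\varsigma G .$$

**Lemma 4.** Condition on step 1, and suppose $\lambda_i(R)\le\mu r_i$ for all $i$. If $j_0>0$, suppose also that the nonzero eigenvalues of $R$ are at least $\mu$. Steps 2 and 3 take $T_{\rm tot}=O((1+j_0)P/k)$ iterations and $O((1+j_0)P)$ queries. With probability at least $1-2T_{\rm tot}e^{-k}$,
$$\phi(\hat x)-\phi^*\le\frac{4\rho^2}{\mu}(x_0-x^*)^\top R(R+\rho I)^{-1}(x_0-x^*),\qquad\rho=4^{-j_0}\mu.\tag{5}$$
Moreover,
$$\sqrt P\le4\sum_{i:\,r_i\ge1}i^{-1/2}r_i^{1/4}+\Big(\sum_{i:\,r_i<1}r_i\Big)^{1/2}.\tag{6}$$
The same holds without deflation, that is, with $\Pi(x)=x$ and $R=A$.

These lemmas give the main upper bound.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\delta\le1/3$, and put $p=\ln(1/\delta)$. With the choices in Appendix B.1, an $\epsilon$-solution is found with probability at least $1-\delta$ using
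$$O\big(\overline Q+p\min\{p,\,L\sqrt{\kappa_1}\}\big)$$
queries.

To compare with (2), take $\Lambda_i=\min\{\|A\|,\mathrm{tr}(A)/i\}$. Then $\overline Q\le16L\sqrt{d\,\mathrm{tr}(A)/\mu}\le16L\,\mathrm{tr}(A)/\mu$. The confidence term is at most $pL\sqrt{\|A\|/\mu}$. So both terms of (2) improve. Unlike gradient descent, however, Algorithm 1 needs $\mu$.

To compare with Yue et al. (2023), take $\Lambda_i=\lambda_i(A)$. Group the indices by the dyadic size of $\kappa_i$ and use $\sum_{i\in I}i^{-1/2}\le2\sqrt{\#I}$. This gives $\overline Q\le CL\ln(2\kappa_1)\sum_i\sqrt{\kappa_i}$, which is the bound quoted in Section 1.1. (Their Theorem 3 is written with the two logarithms added rather than multiplied.) For decay faster than $i^{-2}$, $\overline Q$ can be polynomially smaller than either form.

**Corollary 1.** Let Assumptions 1–3 hold with any $\sigma\ge0$, and let $\phi(x_0)-\phi^*\le\Delta$. There is an $\alpha_0$, depending only on the known parameters and the sketch distribution, with the following property. For every radius $\alpha\ge\alpha_0$ in (4), the same number of queries gives $\phi(\hat x)-\phi^*\le2\epsilon\Delta$ with probability at least $1-2\delta$.

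**Remark 1.** The noise term of Ye, Chang and Chen also vanishes as $\alpha\to\infty$. They give its explicit value for each $\alpha$, which we do not.

## 4. Lower Bound for Adaptive Randomized Algorithms

The hard instance is block diagonal. Let $L\ge L_0$, a large absolute constant. Take finitely many blocks $j=1,2,\dots$ with sizes $n_j$ and condition numbers $\bar\kappa_j\ge2$ such that
$$n_j/\sqrt{\bar\kappa_j}\ge2^{j-1}L.\tag{7}$$
Put
$$a_j=\lceil1200\,n_j/\sqrt{\bar\kappa_j}\rceil,\qquad\Gamma=\sum_jn_j^2/a_j,\qquad w_j=n_j^2/(a_j\Gamma).$$
Thus $2^{j-1}L\le a_j\le1200n_j$ and $\sum_jw_j=1$. On $\mathcal E=\bigoplus_j\mathbb S^{n_j}$, let $W=(W_j)$ have the product Wishart density
$$\pi(W)\propto\prod_j\det(W_j)^{a_j}e^{-\mathrm{tr}\,W_j}\,\mathbf 1\{W_j\succ0\}.$$
Write $Z_j=a_jW_j^{-1}$. The gradient of $\ln\pi$ and the quadratic form of its negative Hessian are
$$\xi=(Z_j-I)_j,\qquad\|X\|_W^2=\sum_ja_j^{-1}\mathrm{tr}(Z_jX_jZ_jX_j).$$

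A *measurement scheme* of length $N<\dim\mathcal E$ observes $y_t=\langle M_t,W\rangle$ for $t=1,\dots,N$. Here $M_t$ is a Borel function of $y_1,\dots,y_{t-1}$, and $M_1,\dots,M_N$ are orthonormal. The matrices producing a transcript $y$ form an affine subspace, which we call a *leaf*. Its direction $V_y$ has codimension $N$. Write $\mathbb E_y$ for conditional expectation given $y$, and set
$$G=\mathbb E_y\xi,\qquad\mathcal F(X)=\mathbb E_y\|X\|_W^2,\qquad\Omega_j=\sum_i\min\{\lambda_i(G_j)^2,|\lambda_i(G_j)|\}.$$

**Lemma 5.** For almost every $y$, we have $G\perp V_y$ and
$$\mathrm{Var}_y\langle\xi,X\rangle\le\mathcal F(X)\quad\text{for all }X\in\mathcal E.\tag{8}$$
Moreover, $\mathbb E\sum_jn_j\Omega_j\le40N$.

The next lemma says that a random rank-one matrix in a random block is close to a direction that the scheme has not measured.

**Lemma 6.** Let $h=1+N/\Gamma$ and suppose $h\le L$. Independently of $W$, draw a block $j$ with probability $w_j$ and a uniform unit vector $u\in\mathbb R^{n_j}$. Let $U\in\mathcal E$ equal $uu^\top$ in block $j$ and zero elsewhere. There is a $B=B(y,j,u)\in V_y$ such that, with probability at least $0.95$, the difference $D=U-B$ satisfies
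$$a_j^2\|D\|_W^2\le Ch,\qquad a_j\langle\xi,D\rangle\ge-Ch.\tag{9}$$

Moving $W$ along $B$ leaves the transcript unchanged, and we move until block $j$ is almost singular. If the output is accurate, the resulting near-null vector must be almost orthogonal to the linear term of $\phi$. That coincidence has probability of order $\sqrt\epsilon$, while the change of measure costs only $e^{Ch}$. This forces $h\ge cL$.

**Lemma 7.** Let $\Delta>0$ and $L\ge L_0$, and assume (7). Consider the quadratics with $\phi(x_0)-\phi^*\le\Delta$ and block diagonal Hessian satisfying $\mu I\preceq A_j\preceq\bar\kappa_j\mu I$. Any algorithm that achieves $\phi(\hat x)-\phi^*\le\epsilon\Delta$ with probability at least $2/3$ on all of them needs at least $cL\sum_jn_j\sqrt{\bar\kappa_j}$ queries.

**Theorem 2.** There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $d$, all profiles with $\kappa_d\ge2$, all $\epsilon\le\epsilon_0$ and all $\Delta>0$. Suppose an algorithm achieves $\phi(\hat x)-\phi^*\le\epsilon\Delta$ with probability at least $2/3$ on every quadratic with
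$$\mu I\preceq A\preceq\mathrm{diag}(\Lambda_1,\dots,\Lambda_d),\qquad\phi(x_0)-\phi^*\le\Delta.$$
Then it needs at least $c\,\underline Q$ queries. This remains true if a query may be any linear functional of the coefficients of $\phi$.

Some condition like $\kappa_d\ge2$ is necessary, since $O(d)$ queries suffice for every $\epsilon$ when $A=\mu I$.

**Corollary 2.** Let $\kappa_d\ge2$ and $\epsilon\le\epsilon_0$. The class defined by Assumptions 1 and 2 satisfies
$$c\,\underline Q\le Q^*\le C\,\overline Q\le C(1+\ln d)\,\underline Q.$$
The following orders are exact for $\kappa\ge\kappa'\ge2$. The constants depend at most on $\beta$.

| Class | Order of $Q^*$ |
|---|---|
| $\kappa_i=\max\{2,\kappa i^{-\beta}\}$, $0\le\beta<2$ | $\min\{d^2,\ (d+\sqrt\kappa\,d^{1-\beta/2})L\}$ |
| $\kappa_i=\max\{2,\kappa i^{-\beta}\}$, $\beta>2$ | $\min\{d^2,\ dL+(\kappa L^2)^{2/(\beta+2)}\}$ |
| $\kappa_i=\max\{2,\kappa e^{-i}\}$ | $\min\{d^2,\ dL+\ln^2\kappa\}$ |
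| $\kappa_i=\kappa$ for $i\le n$ and $\kappa_i=\kappa'$ for $i>n$ | $n\min\{n,L\sqrt\kappa\}+d\min\{d,L\sqrt{\kappa'}\}$ |
| $A\succeq\mu I$ and $\mathrm{tr}(A)\le\tau$, where $\tau\ge2d\mu$ | $\min\{d^2,\ L\sqrt{d\tau/\mu}\}$ |

**Remark 2.** The upper bound in the last row also follows from accelerated coordinate descent and interpolation. In every row, Theorem 1 attains the stated order with failure probability $\exp(-\sqrt{Q^*})$. We do not claim that its confidence term is optimal for smaller $\delta$.

## 5. Hessian-Aware ZOO

Ye, Chang and Chen also study methods that are given an approximate Hessian. If this information is a pair of matrix bounds, no logarithmic gap remains.

**Theorem 3.** Let $H_+\succeq2H_-\succ0$ be known, and let $\kappa_i$ be the eigenvalues of $H_-^{-1}H_+$. For every $\epsilon\le\epsilon_0$, the class of quadratics with $H_-\preceq A\preceq H_+$ has complexity
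$$Q^*=\Theta\Big(\sum_{i=1}^d\min\Big\{i,\sqrt{\kappa_i}\ln\frac1\epsilon\Big\}\Big),$$
with absolute constants.

**Remark 3.** The upper bound here is a short combination of deflation and a known coordinate method, so the main content is Theorem 2. Theorem 3 also shows that any stronger lower bound under Assumption 2 must use instances whose eigenvectors are hidden.

## 6. Convergence Analysis without Strong Convexity

Both (2) and $\underline Q$ are at least $d$. If the error is measured against the initial distance, Algorithm 1 gives rates that do not involve $d$.

**Theorem 4.** Fix $\beta>1$ with $\beta\ne2$. Consider the quadratics satisfying Assumption 1 with $\lambda_i(A)\le i^{-\beta}$ and $|x_0-x^*|\le1$. For all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-1/\beta}$, the number of queries needed to achieve $\phi(\hat x)-\phi^*\le\epsilon$ with probability at least $2/3$ is
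$$\Theta_\beta(\epsilon^{-1/\beta})\ \text{ if }\beta<2,\qquad\Theta_\beta(\epsilon^{-2/(\beta+2)})\ \text{ if }\beta>2 .$$
The upper bound holds for every $d$.

## 7. Conclusion

Deflation and multiscale damping reduce the cost of sketched zeroth-order optimization on quadratics from the trace bound to $\overline Q$. A direct-sum argument shows that $\underline Q$ queries are necessary. Together these results give the exact order for the usual spectral models. It remains open whether the logarithmic gap near the decay $i^{-2}$ is a real cost of not knowing the eigenvectors.

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 1

Let $P_S$ be the orthogonal projector onto the range of $A^{1/2}S$. Then $A^{1/2}(\Pi(x)-x^*)=(I-P_S)A^{1/2}(x-x^*)$. This gives the formulas for $\psi$ and $\nabla\psi$, with $R=A^{1/2}(I-P_S)A^{1/2}$.

If $A\succeq\mu I$, then
$$x^\top Rx=\min_w(x+Ew)^\top A(x+Ew)\ge\mu\,\mathrm{dist}(x,\mathrm{range}\,E)^2 .$$
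Since $RE=0$, the nonzero eigenvalues of $R$ are at least $\mu$.

Let $X=A^{1/2}(A+\lambda I)^{-1/2}$. Then $\|X\|\le1$ and $\|X\|_F^2\le2k$. On the event in (S1), $\|X^\top(SS^\top-I)X\|\le\frac12$, so $A^{1/2}SS^\top A^{1/2}+\lambda I\succeq\frac12(A+\lambda I)$. Therefore
$$I-P_S\preceq\lambda(A^{1/2}SS^\top A^{1/2}+\lambda I)^{-1}\preceq2\lambda(A+\lambda I)^{-1},$$
and $R\preceq2\lambda I$. ∎

### A.2. Proof of Lemma 2

The map $z\mapsto s$ sends the unit disk to the right half-plane, and $(1-z)^2/z=4s^2/(1-s^2)$. Define
$$Y(s)=4s\,m(s)+\theta\frac{1-s^2}s=(4-\theta)s+\frac\theta s+4\sum_jb_j\omega_j\frac s{s+\omega_j}.$$
Substitution gives
$$H=\frac{1-s^2}{sY},\qquad F=\frac{2(1+s)m}{Y}.$$
For $\mathrm{Re}\,s\ge0$ and $s\ne0$, we have $\mathrm{Re}\,Y>0$, $\mathrm{Re}\,m\ge1$ and $|m|\le2$. Also $sY\to\theta$ as $s\to0$, and $Y/s\to4-\theta$ as $s\to\infty$. Hence $F$, $H$ and $1/Y$ have no poles in $|z|\le1$.

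On the unit circle write $s=\mathrm i\tau$. Normalized arc length is $d\varpi=d\tau/(\pi(1+\tau^2))$. By Parseval's identity, it suffices to bound $\int|F|^2d\varpi$ and $\int|H|^2d\varpi$. The mean value property at $z=0$ gives
$$\int\frac{\mathrm{Re}\,Y}{|Y|^2}\,d\varpi=\frac1{Y(1)}\le\frac14.\tag{10}$$
Write $\gamma=\gamma(\theta)$, so that $\gamma\le\sqrt\theta\le1$. Note that $sY=\theta(1+\tau^2)-4\tau^2m$. We split the circle into three parts.

- If $|\tau|\le\sqrt\theta/4$, then $|sY|\ge\theta/2$. So $|H|\le4/\theta$ and $|F|\le3/\sqrt\theta$. This part has measure at most $\sqrt\theta/(2\pi)$.
- If $\sqrt\theta/4<|\tau|<1$, then $\mathrm{Re}\,Y=4\sum_jb_j\omega_j\tau^2/(\tau^2+\omega_j^2)\ge4\gamma/17$. By (10), the integral of $|Y|^{-2}$ over this part is at most $17/(16\gamma)$. Here $|H|\le8/(\sqrt\theta\,|Y|)$ and $|F|\le6/|Y|$.
- If $|\tau|\ge1$, then $|sY|\ge4\tau^2-(1+\tau^2)\ge2\tau^2$. So $|H|\le1$ and $|F|^2\le8$.

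Adding the three parts gives $\int|H|^2d\varpi\le(3+68+1)/(\theta\gamma)$ and $\int|F|^2d\varpi\le(2+39+8)/\gamma$. ∎

### A.3. Proof of Lemma 3

We may assume $\varsigma G>0$. Put $n_t=(S_tS_t^\top-I)v_t$ and $Y_t=\sum_{\tau\le t}B_\tau n_\tau$, with $Y_{-1}=0$.

If $v_t\ne0$, apply (S1), conditionally on the past, to $X=[B_t^\top/\varsigma,\ v_t/|v_t|]$. We have $\|X\|^2\le2$ and $\|X\|_F^2\le2k$. The off-diagonal block shows that $|B_tn_t|\le\varsigma|v_t|$, except with probability $e^{-k}$.

Let $z_t=B_t^\top Y_{t-1}\mathbf 1\{|Y_{t-1}|\le5\varsigma G\}$ and $\lambda=k/(5\varsigma^2G^2)$. Then $\lambda|z_t|\le k/G$. By (S2), the process
$$\exp\Big(\lambda\sum_{\tau\le t}z_\tau^\top n_\tau-\frac k{G^2}\sum_{\tau\le t}|v_\tau|^2\Big)$$
is a supermartingale. By Ville's inequality, except with probability $e^{-k}$, we have $\sum_{\tau\le t}z_\tau^\top n_\tau\le2k/\lambda=10\varsigma^2G^2$ for all $t$.

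Suppose all these events hold and $t$ is the first time with $|Y_t|>5\varsigma G$. Then
$$|Y_t|^2=\sum_{\tau\le t}|B_\tau n_\tau|^2+2\sum_{\tau\le t}z_\tau^\top n_\tau\le21\varsigma^2G^2,$$
a contradiction. ∎

### A.4. Proof of Lemma 4

The stage lengths sum to $O((1+j_0)/\omega)$, and each iteration costs $O(k)$ queries. This gives the counts. For (6), use $\sqrt{\#\{i:r_i\ge4^j\}}\le\sum_{i:\,r_i\ge4^j}i^{-1/2}$ and sum the geometric series in $j$.

Define the seminorm $\|x\|_*^2=x^\top R(R+\mu I)x$. Let $x_\rho$ minimize $\psi(x)+\frac\rho2|x-x_0|^2$, so that
$$x_\rho-x^*=\rho(R+\rho I)^{-1}(x_0-x^*).$$
Put $D_\rho=\|x_\rho-x^*\|_*$. Then $D_\rho\le4D_{\rho/4}$. At the first stage $\|R\|\le4\rho$, so $\|x_0-x^*\|_*\le5D_\rho$. We prove the following claim, which can then be applied to all stages in turn.

*Claim.* If a stage starts with $\|y_0-x^*\|_*\le8D_\rho$, then it ends with $\|y-x^*\|_*\le2D_\rho$, except with probability $2Te^{-k}$.

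**The error trajectory.** Write $u_t=(R+\rho I)(y_t-x_\rho)+n_t$, where $n_t=(S_tS_t^\top-I)\nabla\psi(y_t)$. Work in an eigenbasis of $R$. Zero eigenvalues do not contribute to $\|\cdot\|_*$. For an eigenvalue $\lambda_i>0$, put $\theta_i=\eta(\lambda_i+\rho)$. The hypotheses give
$$\eta\max\{\mu,\rho,\lambda_i\}\le\theta_i\le5\omega_J^2\le1 .$$
Let $e_{t,i}$ be the $i$-th coordinate of $y_t-x_\rho$. Its generating function satisfies $e=e_{0,i}/(1-z)-K(\theta_ie+\eta n)$. With $F,H$ from Lemma 2 at $\theta=\theta_i$, this gives
$$e_{t,i}=F_te_{0,i}-\eta\sum_{\tau<t}H_{t-\tau}n_{\tau,i}.$$
Stack the numbers $\sqrt{\lambda_i(\lambda_i+\mu)}\,e_{t,i}$ for $t<T$ into one vector. It has the form $\mathbf e=\mathbf f+\sum_\tau B_\tau n_\tau$, where $\mathbf f$ and the $B_\tau$ are fixed at the start of the stage. The term $B_\tau n_\tau$ affects only times later than $\tau$.

Since $b_j\ge2^{-j/2}/8$, we have $T\gamma(\theta_i)\ge12500$. By Lemma 2,
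$$|\mathbf f|\le\sqrt{72T/12500}\cdot9D_\rho\le0.7\sqrt T\,D_\rho .$$

**The noise gain.** The matrix $B_\tau^\top B_\tau$ is diagonal. By Lemma 2, its $i$-th entry is at most
$$\frac{72\eta^2\lambda_i(\lambda_i+\mu)}{\theta_i\gamma(\theta_i)}\le\frac{144\eta\lambda_i}{\gamma(\theta_i)}.$$
If $4^j\le\lambda_i/\mu<4^{j+1}$ with $j\ge1$, this is at most $576\,\omega2^j/b_j$, and there are at most $2^{-j}q_j$ such indices. If $\lambda_i<4\mu$, it is at most $576\,\omega\min\{r_i,1\}/b_0$. Now $\sum_jq_j/b_j\le2P$ and $q_j\ge k2^j$. Therefore
$$\|B_\tau\|_F^2\le1152\,\omega P\le10^{-4}k,\qquad\|B_\tau\|^2\le1152\,\omega P/k\le10^{-4}.$$

**Proof of the claim.** Apply Lemma 3 with $\varsigma=1/100$, $G=2\sqrt TD_\rho$, and
$$v_t=\nabla\psi(y_t)\,\mathbf 1\Big\{\sum_{\tau\le t}|\nabla\psi(y_\tau)|^2\le G^2\Big\}.$$
On the event of that lemma, we show by induction that every indicator equals one. Suppose this holds before time $t$. Then the part of $\mathbf e$ up to time $t$ has norm at most $|\mathbf f|+G/20\le0.8\sqrt TD_\rho$. Since $|\nabla\psi(y_\tau)|\le\|y_\tau-x_\rho\|_*+D_\rho$, we get
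$$\Big(\sum_{\tau\le t}|\nabla\psi(y_\tau)|^2\Big)^{1/2}\le1.8\sqrt TD_\rho\le G .$$
This completes the induction, so $|\mathbf e|\le0.8\sqrt TD_\rho$. Averaging over $t$ gives $\|y-x_\rho\|_*\le D_\rho$, which proves the claim.

After the last stage, $\psi(y)-\phi^*\le\|y-x^*\|_*^2/(2\mu)\le2D_\rho^2/\mu$. Using $\lambda_i+\mu\le2(\lambda_i+\rho)$ for $\lambda_i>0$ gives (5). ∎

### A.5. Proof of Lemma 5

Apply Fubini's theorem once for each measurement. For every Borel function $f\ge0$,
$$\int_{\mathcal E}f=\int_{\mathbb R^N}\Big(\int_{\text{leaf of }y}f\Big)dy.\tag{11}$$
Hence the posterior is proportional to $\pi$ on the leaf. Since $a_j\ge3$, the density $\pi$ is $C^2$ on $\mathcal E$, and it decays exponentially together with its derivatives. This justifies the differentiations and the integration by parts below.

Fix $y$, write $V=V_y$, and let $W_y$ be a point of the leaf. Keeping $V$ fixed, define $p(X)=\int_{X+V}\pi$. This function is constant along $V$ and is a probability density on $V^\perp$. It is log-concave, because marginals of log-concave densities are log-concave (Prékopa 1973). At $W_y$,
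$$\nabla\ln p=G,\qquad\nabla^2\ln p\,[X,X]=\mathrm{Var}_y\langle\xi,X\rangle-\mathcal F(X).$$
So $G\perp V$, and (8) holds.

Integration by parts on the leaf gives $\mathbb E_y\langle\xi,W-W_y\rangle=-\dim V$. Therefore $\langle G,W_y\rangle=\mathbb E_y\langle\xi,W\rangle+\dim V$. Under the prior, $\mathbb E\langle\xi,W\rangle=-\dim\mathcal E$ and $\mathbb EG=0$. It follows that
$$\mathbb E\langle G,\mathbb EW-W_y\rangle=N.\tag{12}$$

We have $\mathbb EW_j=m_jI$, where $m_j=a_j+(n_j+1)/2$. For fixed $y$, obtain $X_j$ from $G_j/4$ by clipping its eigenvalues to $[-\frac14,\frac14]$. Let $\pi'$ be the image of $\pi$ under $W_j\mapsto(I-X_j)^{1/2}W_j(I-X_j)^{1/2}$. Its mean is $(m_j(I-X_j))_j$, and
$$\mathrm{KL}(\pi'\|\pi)=\sum_jm_j\big(-\mathrm{tr}X_j-\ln\det(I-X_j)\big)\le\sum_jm_j\|X_j\|_F^2 .$$
Let $p_{\max}=p(X_0)$ be the maximum of $p$. Log-concavity gives two inequalities:
$$\langle G,W_y-W'\rangle\le\ln\frac{p_{\max}}{p(W')},\qquad\int_{V^\perp}\sqrt{p_{\max}\,p}\le\int_{V^\perp}p\Big(\frac{X+X_0}2\Big)dX=2^N .$$
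Average the first over $W'\sim\pi'$. Then apply the entropy inequality $\mathbb E_{\pi'}f\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^f$ with $f=\frac12\ln(p_{\max}/p)$. We obtain
$$\sum_jm_j\big(\langle G_j,X_j\rangle-2\|X_j\|_F^2\big)\le\langle G,\mathbb EW-W_y\rangle+2N\ln2 .$$
The left side is at least $\sum_jm_j\Omega_j/8\ge\sum_jn_j\Omega_j/16$. Take expectations and use (12). Since $16(1+2\ln2)<40$, the lemma follows. ∎

### A.6. Proof of Lemma 6

Regard $\mathcal F$ as a positive definite operator on $\mathcal E$. It is block diagonal, with blocks $\mathcal F_j$. Let $B$ minimize $\mathcal F(U-B)$ over $V_y$. Let $\mathcal Q$ be the orthogonal projector onto $(\mathcal F^{1/2}V_y)^\perp$, which has rank $N$. Then $\mathcal F(D)=\|\mathcal Q\mathcal F^{1/2}U\|_F^2$. The diagonal blocks of $\mathcal Q$ satisfy $0\preceq\mathcal Q_j\preceq I$, and their traces $N_j$ sum to $N$.

Fix $y$ and $j$, and drop the index $j$ from $a,n,Z,\Omega$. Write $Z\otimes Z$ for the map $X\mapsto ZXZ$, and put $\mathcal K=a\mathcal F_j=\mathbb E_y[Z\otimes Z]$. For $X\in\mathbb S^n$,
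$$\mathbb E_u(u^\top Xu)^2=\frac{(\mathrm{tr}X)^2+2\|X\|_F^2}{n(n+2)}.\tag{13}$$
Summing (13) over a spectral decomposition of $\mathcal F_j^{1/2}\mathcal Q_j\mathcal F_j^{1/2}$ gives
$$a^2\,\mathbb E_u\mathcal F(D)\le\frac a{n^2}\big(2\,\mathrm{tr}(\mathcal Q_j\mathcal K)+\mathbb E_y\mathrm{tr}Z^2\big).\tag{14}$$

Let $M=\mathbb E_yZ=I+G_j$. Let $P_1$ project onto the eigenvectors of $M$ with eigenvalue at most $2$, and let $P_2=I-P_1$. Then
$$\mathrm{tr}(P_2M)\le2\Omega,\qquad\mathrm{tr}M\le2n+2\Omega.$$
Let $\mathcal P=P_1\otimes P_1$, $\mathcal K_1=\mathcal P\mathcal K\mathcal P$ and $\mathcal K_2=(I-\mathcal P)\mathcal K(I-\mathcal P)$. Then $\mathcal K\preceq2\mathcal K_1+2\mathcal K_2$. Below we compute traces of positive operators and Hilbert–Schmidt norms on all $n\times n$ matrices instead of $\mathbb S^n$. This can only increase them.

**The operator $\mathcal K_2$.** For $X\succeq0$, (8) gives $\mathrm{Var}_y\,\mathrm{tr}(ZX)\le a^{-1}\mathbb E_y(\mathrm{tr}ZX)^2$. Hence $\mathbb E_y(\mathrm{tr}ZX)^2\le2(\mathrm{tr}MX)^2$. By Cauchy–Schwarz,
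$$\mathrm{tr}\,\mathcal K_2\le\mathbb E_y[(\mathrm{tr}Z)^2-(\mathrm{tr}P_1Z)^2]\le2\,\mathbb E_y[\mathrm{tr}Z\;\mathrm{tr}(P_2Z)]\le16(n+\Omega)\Omega .$$

**The operator $\mathcal K_1$.** Put $M_1=P_1MP_1$ and $Y=P_1ZP_1-M_1$. Then $\mathcal K_1=M_1\otimes M_1+\mathcal R$ with $\mathcal R=\mathbb E_y[Y\otimes Y]$. Let $\mathcal C$ be the conditional covariance operator of $Y$, and let $Y'$ be a conditionally independent copy of $Y$. Then
$$\|\mathcal R\|_{HS}^2\le\mathbb E_y(\mathrm{tr}\,YY')^2=\|\mathcal C\|_{HS}^2 .$$
By (8), $0\preceq\mathcal C\preceq\mathcal K_1/a$. Thus $a\|\mathcal R\|_{HS}\le\|\mathcal K_1\|_{HS}\le4n+\|\mathcal R\|_{HS}$, so $\|\mathcal R\|_{HS}\le4n/(a-1)$. Since $\|\mathcal Q_j\|_{HS}^2\le N_j$,
$$\mathrm{tr}(\mathcal Q_j\mathcal K_1)\le4N_j+\frac{4n\sqrt{N_j}}{a-1}\le C\Big(N_j+\frac{n^2}{a^2}\Big).$$

Substituting both bounds in (14) gives
$$a^2\,\mathbb E_u\mathcal F(D)\le C\Big(1+\frac{aN_j}{n^2}+\frac{a\Omega}n\Big(1+\frac\Omega n\Big)+\frac a{n^2}\mathbb E_y\mathrm{tr}Z^2\Big).\tag{15}$$

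**Averaging.** Now let $y$ and $j$ be random. The choice of $w_j$, Lemma 5 and Lemma 8(i) give
$$\mathbb E\frac{aN_j}{n^2}\le h,\qquad\mathbb E\frac{a\Omega}n\le40h,\qquad\mathbb E\frac{a\,\mathrm{tr}Z^2}{n^2}\le C .$$
Jensen's inequality and (8) with no measurements also give
$$\mathbb E\Big(\frac an\mathrm{tr}\,G_j\Big)^2\le\mathbb E\frac{a\,\mathrm{tr}Z^2}{n^2}\le C .$$
In each use of Markov's or Chebyshev's inequality below, take the constant large enough that the failure probability is at most $0.001$.

Markov's inequality bounds the four quantities above by $Ch$, $Ch$, $C$ and $C$. Since $h\le L\le a$, we then have $\Omega\le Cn$, so (15) is at most $Ch$. Two more uses of Markov's inequality give $a^2\mathcal F(D)\le Ch$ and $a^2\|D\|_W^2\le Ch$.

Given $(y,j,u)$, the variable $\langle\xi,D\rangle$ has mean $u^\top G_ju$, because $G\perp B$. Its variance is at most $\mathcal F(D)$. So $a\langle\xi,D\rangle\ge a\,u^\top G_ju-C\sqrt h$.

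Obtain $G^\flat$ from $G_j$ by lowering every eigenvalue above $1$ to $1$. Since $G_j\succeq-I$, we have $\|G^\flat\|_F^2\le\Omega$ and $\mathrm{tr}\,G^\flat\ge\mathrm{tr}\,G_j-\Omega$. By (13) and Chebyshev's inequality,
$$a\,u^\top G_ju\ge a\,u^\top G^\flat u\ge\frac an\big(\mathrm{tr}\,G_j-\Omega-C\sqrt\Omega\big)\ge-Ch,$$
where we used $a\le1200n$. This proves (9). ∎

### A.7. Proof of Lemma 7

**The instance.** Take $x_0=0$, and let $e_1$ denote the first coordinate vector of a block. Let $l_j$ be given by Lemma 8(iv). Define
$$\phi(x)=\sum_j\frac\mu{l_j}\Big(\frac12x_j^\top W_jx_j-\beta_je_1^\top x_j\Big),\qquad\frac{\mu\beta_j^2}{2l_ja_j}=\frac{\Delta w_j}{100}.$$
For the output $\hat x$, put $z_j=\hat x_j/\beta_j$ and $r_j=e_1-W_jz_j$. Then
$$\phi(\hat x)-\phi^*=\frac\Delta{100}\sum_jw_j\,r_j^\top Z_jr_j .$$
The initial error has mean $\Delta/100$. By Markov's inequality, Lemma 8(iv) and (7), the instance is admissible with probability at least $0.98$. We can therefore fix the algorithm's random seed so that, with probability at least $0.65$ over $W$,
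$$\sum_jw_j\,r_j^\top Z_jr_j\le100\epsilon,\qquad\|Z_j\|\le Cn_j/a_j\ \text{ for all }j.\tag{16}$$

Each of the algorithm's $Q$ queries is an affine function of $W$. Append $\sum_jn_j$ measurements that reveal every $W_jz_j$. Put $N=Q+\sum_jn_j$ and $h=1+N/\Gamma$. We show that $h>c_0L$ for a small absolute constant $c_0$. This proves the lemma for large $L_0$, because $\sum_jn_j\le1200\Gamma$ and $\Gamma\ge\sum_jn_j\sqrt{\bar\kappa_j}/2400$.

Suppose instead that $h\le c_0L$. The constants $C$ below do not depend on $c_0$ or $L_0$. We have $N\le c_0\sum_jn_j^2<\dim\mathcal E$. Orthonormalize the measurements, replacing each redundant one by a new direction. This gives a measurement scheme of length $N$ in which $z_j$ and $r_j$ are constant on each leaf.

**A good event.** Draw $(j,u)$ as in Lemma 6, and drop the index $j$ from $a,n,Z,r,z$. For positive definite $W$, define
$$s(W)=\frac1{u^\top W_j^{-1}u}=\min_{u^\top v=1}v^\top W_jv,\qquad v(W)=s(W)\,W_j^{-1}u .$$
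The function $s$ is concave. The matrix $W+tU$ is positive definite exactly when $t>-s(W)$, and then
$$s(W+tU)=s(W)+t,\qquad v(W+tU)=v(W).\tag{17}$$
Write $s=s(W)$. With probability at least $1/2$ over $(W,j,u)$, both (9) and the following hold:
$$|s-a|\le C\sqrt a,\quad|e_1^\top u|\le\tfrac12,\quad r^\top Zr\le C\epsilon,\quad|u^\top Zr|\le C\sqrt{\epsilon/a},\quad\vartheta s|u^\top z|\le\sqrt{\epsilon/a}.\tag{18}$$
The first bound follows from Lemma 8(ii), and the second from $n\ge L_0$. The third follows from (16) and Markov's inequality. For the fourth, use $\mathbb E_u(u^\top Zr)^2\le\|Z\|\,r^\top Zr/n$. The last holds once the deterministic number $\vartheta\in(0,1)$ is small enough; no constant will depend on $\vartheta$. For large $L_0$, the first bound implies $a/2\le s\le2a$.

Fix $(j,u)$ such that the set $\mathcal G$ of $W$ satisfying (9) and (18) has probability at least $1/2$.

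**Moving within the leaf.** Let $W\in\mathcal G$ and $0\le t\le4a$. In every block $i$, (9) gives
$$\|W_i^{-1/2}\,tD_i\,W_i^{-1/2}\|\le C\sqrt{h/a_i}\le C\sqrt{c_0}\le\tfrac1{10}.$$
Let $\chi=C\sqrt{h/a}$ be this bound for block $j$, and put $\bar s(t)=s(W+tD)$. Then $|\bar s(t)-s|\le\chi s$. With $v=v(W+tD)$, we also have
$$|\bar s'(t)|=|v^\top D_jv|\le\frac\chi{4a}\cdot\frac{\bar s(t)}{1-\chi}\le\frac1{10}.$$
Thus $\bar s(t)-t$ decreases from $s$ to a negative value on $[0,4a]$, with slope in $[-1.1,-0.9]$. Let $t_*$ be the point where it equals $\vartheta s$.

Since $W-tB=W+tD-tU$, (17) shows that $W-tB$ is positive definite for $t\le t_*$, with $s(W-tB)=\bar s(t)-t$. Define
$$\Phi(W)=W-t_*B,\qquad\Psi(W)=\Phi(W)+(1-\vartheta)sU=W+t_*D+(s-\bar s(t_*))U .$$

**Volume.** We claim that every Borel function $f\ge0$ on the positive definite cone satisfies
$$\int_{\mathcal G}f(\Psi(W))\,dW\le2\int f.\tag{19}$$
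The direction $B$ is constant on a leaf and lies in $V_y$. So $\Phi$ keeps each point on its line parallel to $B$ within the leaf. On this line the concave function $s(\cdot)$ has derivative in $[0.9,1.1]$ at both $W$ and $\Phi(W)$. Both points therefore lie on its strictly increasing branch.

On that branch, $\Phi$ is determined by $s(\Phi(W))=\vartheta s(W)$. Hence it is injective, and its derivative along the line is at least $\vartheta/2$ at points of $\mathcal G$. Integrating over lines, and then over leaves by (11), gives
$$\int_{\mathcal G}f\circ\Phi\le\frac2\vartheta\int f .$$
Next, $\Psi$ is $\Phi$ followed by the map $W\mapsto W+(\vartheta^{-1}-1)s(W)U$. By (17), this map is a bijection of the cone that dilates each line parallel to $U$ by $1/\vartheta$. This proves (19).

**Density.** Let $X=\Psi(W)-W$. We have $\|U\|_W=\sqrt a/s$ and $\langle\xi,U\rangle=a/s-1$. By (9) and (18),
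$$\|X\|_W\le4a\|D\|_W+\chi\sqrt a\le C\sqrt h,\qquad\langle\xi,X\rangle\ge-Ch-\chi|a-s|\ge-Ch .$$
In particular, $\|W_i^{-1/2}X_iW_i^{-1/2}\|\le\frac12$ in every block when $c_0$ is small. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives
$$\ln\pi(\Psi(W))-\ln\pi(W)\ge\langle\xi,X\rangle-\|X\|_W^2\ge-Ch.\tag{20}$$

**The image is unlikely.** By (17), the matrices $\Psi(W)$, $\Phi(W)$ and $W+t_*D$ have the same vector $v$. Since $\Phi(W)$ lies in the leaf of $W$, we have $\Phi(W)_jz=e_1-r$. Also $\Phi(W)_jv=\vartheta su$. Hence
$$e_1^\top v=r^\top v+\vartheta s\,u^\top z .$$
Using $v=\bar s(t_*)(W_j+t_*D_j)^{-1}u$ and (18),
$$|r^\top v|\le3a\Big(|u^\top W_j^{-1}r|+2\chi\sqrt{u^\top W_j^{-1}u\cdot r^\top W_j^{-1}r}\Big)\le C\sqrt{h\epsilon/a}.$$
So $\Psi$ maps $\mathcal G$ into the fixed set $\mathcal B=\{W:|e_1^\top v(W)|\le C\sqrt{h\epsilon/a}\}$. By (20), (19) and Lemma 8(iii),
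$$\frac12\le\int_{\mathcal G}\pi\le e^{Ch}\int_{\mathcal G}(\pi\mathbf 1_{\mathcal B})\circ\Psi\le2e^{Ch}\,\mathbb P(W\in\mathcal B)\le Ce^{Ch}\sqrt{h\epsilon}.$$
Since $h\ge1$, this gives $L\le Ch$. That contradicts $h\le c_0L$ for small $c_0$. ∎

## Appendix B. Proof of Theorems and Corollaries

### B.1. Proof of Theorem 1

Take $k=\lceil C_1(\overline Q^{1/2}+p)\rceil$ for a large absolute constant $C_1$, and take $j_0=\lceil L\rceil+1$. For $k<i\le d$, (3) gives $c_i<i$, so $c_i=L\sqrt{\kappa_i}$. Consequently
$$\kappa_i\le\frac{\overline Q^2}{L^2i^2}\quad(k<i\le d),\qquad\sum_{i>k}i^{-1/2}\kappa_i^{1/4}\le\sqrt{\overline Q/L}.\tag{21}$$
Set $r_i=\kappa_i$ for $i>k$. There are two cases.

*Case 1: $p\le\max\{\overline Q^{1/2},L\sqrt{\kappa_1}\}$.* It suffices to use $O(k^2)$ queries. If $k\ge d$, recover $A$ and $\nabla\phi(x_0)$ by (4) and solve exactly. Otherwise run Algorithm 1 with $r_1=\dots=r_k=2\overline Q^2/(Lk)^2$. By (21), this value is at least $\kappa_{k+1}$ and at least $\frac2k\sum_{i>k}\kappa_i$. Lemma 1 therefore gives the hypotheses of Lemma 4, except with probability $e^{-k}$. By (6) and (21), $PL\le C\overline Q$. The total cost is $O(k^2+\overline Q)=O(k^2)$.

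*Case 2: $p>\max\{\overline Q^{1/2},L\sqrt{\kappa_1}\}$.* Here $k=O(p)$. Omit deflation and take $r_1=\dots=r_k=\kappa_1$. By (6) and (21), $PL\le C(\overline Q+kL\sqrt{\kappa_1})$, which is the required cost.

In both cases $PL\le Ck^2$, with $C$ independent of $C_1$. So $T_{\rm tot}\le Ck$, and the failure probability is at most $Cke^{-k}\le\delta$. On the good event, (5) gives
$$\phi(\hat x)-\phi^*\le8\cdot16^{-j_0}(\phi(x_0)-\phi^*)\le\epsilon(\phi(x_0)-\phi^*).\qquad∎$$

### B.2. Proof of Corollary 1

Noise changes the two expressions in (4) by at most $\sigma/\alpha$ and $4\sigma/\alpha^2$. Fix the sketches. The number of steps is fixed, and the only matrix inverted is at least $\mu I$ when the errors vanish. So the final optimization error is a continuous function of $A$, $\nabla\phi(x_0)$ and the finite-difference errors, as long as those errors are small.

The admissible pairs $(A,\nabla\phi(x_0))$ form a compact set. Hence the largest change in the final error, over all admissible instances and noise, tends to zero as $\alpha\to\infty$. This holds for every realization of the sketches, and therefore in probability. Choose $\alpha_0$ so that the change is at most $\epsilon\Delta$ with probability $1-\delta$, and apply Theorem 1. ∎

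### B.3. Proof of Theorem 2

Let $\epsilon_0=e^{-L_0}$. For each $j\ge0$ with $2^{j+1}\le d$, form the block of coordinates $2^j\le i<2^{j+1}$. Set $n_j=2^j$ and $\bar\kappa_j=\kappa_{2^{j+1}}$. Any instance from Lemma 7 on some of these blocks, extended by $\mu I$ on the remaining coordinates, belongs to the class. Bounding the terms $c_i$ with $2^{j+1}\le i<2^{j+2}$ gives
$$\underline Q\le1+8\sum_jn_j\min\{n_j,L\sqrt{\bar\kappa_j}\}.\tag{22}$$

The ratio $n_j/\sqrt{\bar\kappa_j}$ at least doubles with $j$. The blocks where it is at least $L$ therefore satisfy (7) after renumbering. By Lemma 7, the number of queries is at least a constant times their contribution to (22).

The other blocks contribute at most $2n^2$ to the sum, where $n$ is the largest of their sizes. Let $\bar\kappa$ be the condition number of that block, so $n<L\sqrt{\bar\kappa}$. If $n\ge\sqrt2L_0$, choose $L'\in[L_0,L]$ and $\kappa'\in[2,\bar\kappa]$ with $L'\sqrt{\kappa'}=n$. Lemma 7 for this one block, at accuracy $e^{-L'}$, gives the lower bound $cn^2$.

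All remaining terms of (22) sum to an absolute constant. At least one query is needed, since no point is accurate for both of two isotropic instances with initial error $\Delta$ and minimizers on opposite sides of $x_0$. The largest of these three bounds is at least $c\underline Q$. The proof of Lemma 7 used only that queries are affine in $W$, which gives the last assertion. ∎

### B.4. Proof of Corollary 2

The general bounds follow from Theorems 1 and 2 and (3). For the table, use
$$\underline Q\ge\tfrac12mc_m\quad(1\le m\le d),\qquad\overline Q^{1/2}\le\min\Big\{d,\ m+\sqrt L\sum_{i>m}i^{-1/2}\kappa_i^{1/4}\Big\}\quad(m\ge0).$$

For $\beta<2$, take $m=d$ in the first inequality and $m=0$ in the second.

For $\beta>2$, take $m=\lfloor(\kappa L^2)^{1/(\beta+2)}\rfloor$. The second inequality gives $\overline Q^{1/2}=O_\beta(m+\sqrt{dL})$. Apply the first at $\min\{m,d\}$ and at $d$.

For exponential decay, apply the second inequality at $\lceil\ln\kappa\rceil$. Apply the first at $d$ and, when it is positive, at $\min\{d,\lfloor\frac12\ln\kappa\rfloor\}$.

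For two levels, split the sum defining $\overline Q$ at $n$, and apply the first inequality at $n$ and at $d$.

Finally, the trace class is contained in the class with $\Lambda_i=\tau/i$, and it contains the class with $\Lambda_i=\tau/d$. Apply the first row with $\beta=1$ and with $\beta=0$. ∎

### B.5. Proof of Theorem 3

A known linear change of variables makes $H_-=I$ and $H_+=\mathrm{diag}(\kappa_i)$. The lower bound is then Theorem 2.

Let $k$ be the number of indices with $i\le L\sqrt{\kappa_i}$. Then $\underline Q=\Theta(k^2+L\sum_{i>k}\sqrt{\kappa_i})$. If $k=d$, recover all coefficients. Otherwise minimize exactly over the first $k$ coordinates, as in Section 3. The setup costs $O(k^2)$ queries. The reduced Hessian is a Schur complement and satisfies $I\preceq R\preceq\mathrm{diag}(\kappa_i)_{i>k}$.

Run the method of Lemma 9 on the reduced function for $O(L\sqrt{\kappa_{k+1}})$ iterations. This number is $O(k)$. Each iteration costs $O(k+\sum_{i>k}\sqrt{\kappa_i/\kappa_{k+1}})$ queries in expectation. So the expected total is $O(\underline Q)$, and the expected relative error can be made at most $\epsilon/6$. Stop the run if it exceeds six times the expected cost. Two uses of Markov's inequality give success probability at least $2/3$. ∎

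### B.6. Proof of Theorem 4

Let $Q_\beta$ denote the claimed order.

For the upper bound, run Algorithm 1 with $\mu=\epsilon/4$, $j_0=0$ and an integer $k\ge\sqrt{Q_\beta}$. Put $r_i=i^{-\beta}/\mu$ for $i>k$, and
$$r_1=\dots=r_k=\max\Big\{1,\ \Big(1+\frac2{\beta-1}\Big)\frac{k^{-\beta}}\mu\Big\}.$$
By Lemma 1, the hypotheses of Lemma 4 hold except with probability $e^{-k}$. The bound (5) is then at most $4\mu|x_0-x^*|^2\le\epsilon$. With $n=\mu^{-1/\beta}$, (6) gives
$$\sqrt P=O_\beta\Big(\sqrt k+\sqrt n+\mu^{-1/4}k^{1/2-\beta/4}+\mu^{-1/4}\sum_{k<i\le n}i^{-1/2-\beta/4}\Big).$$
For $\beta<2$, this is $O_\beta(\sqrt k+\sqrt n)$. For $\beta>2$, it is $O_\beta(\sqrt k+\sqrt n+\mu^{-1/4}k^{1/2-\beta/4})$. In both cases it is $O_\beta(k)$. So the cost is $O_\beta(k^2)$ and the failure probability is $O_\beta(ke^{-k})$. Take $k$ to be a sufficiently large constant multiple of $\sqrt{Q_\beta}$.

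For the lower bound, put $\mu=2\epsilon/\epsilon_0$ and $\Delta=\mu/2$. Apply Theorem 2 at accuracy $\epsilon_0$, in dimension $n$, with $\Lambda_i=n^{-\beta}$ for all $i$. Extend the Hessians by zero to dimension $d$. These instances belong to the class, since $|x_0-x^*|^2\le2\Delta/\mu=1$. Their target error is $\epsilon_0\Delta=\epsilon$.

If $\beta<2$, take $n=\lfloor(2\mu)^{-1/\beta}\rfloor$. Then $\kappa_i\ge2$ and $\underline Q\ge n$. If $\beta>2$, take $n=\lfloor(2\mu)^{-1/(\beta+2)}\rfloor$. Then $\kappa_i\ge2n^2$ and $\underline Q\ge n^2/2$. In both cases $\underline Q=\Omega_\beta(Q_\beta)$. ∎

## Appendix C. Other Useful Lemmas

**Lemma 8.** Let $W$ be one block of the prior in Section 4, with parameters $n,a,\bar\kappa$. Let $Z=aW^{-1}$, fix a unit vector $u$, and put $s=1/(u^\top W^{-1}u)$.

- (i) $\mathbb EZ=I$ and $\mathbb E\,\mathrm{tr}Z^2\le Cn^2/a$.
- (ii) The variable $s$ has a Gamma distribution with mean and variance $a+1$.
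- (iii) If $|e_1^\top u|\le\frac12$, then $\mathbb P(|s\,e_1^\top W^{-1}u|\le t/\sqrt a)\le3t$ for all $t>0$.
- (iv) There is a deterministic $l\ge ca^2/n$ such that $lI\preceq W\preceq\bar\kappa\,lI$, except with probability $2e^{-n/2}+4^{-a}$.

**Proof.** We can write $2W=XX^\top$, where $X$ is a standard Gaussian $n\times\nu$ matrix and $\nu=2a+n+1$.

The standard inverse Wishart formulas (Muirhead 1982; von Rosen 1988) are $2s\sim\chi^2_{\nu-n+1}$ and
$$\mathbb E(XX^\top)^{-1}=\frac I{\nu-n-1},\qquad\mathbb E(XX^\top)^{-2}=\frac{(\nu-1)I}{(\nu-n)(\nu-n-1)(\nu-n-3)}.$$
With $a\le1200n$, they give (i) and (ii).

For (iii), split $X$ into the row $x^\top=u^\top X$ and the rows $X_\perp$ in an orthonormal basis of $u^\perp$. Then $sW^{-1}u$ has component $1$ along $u$ and component $-(X_\perp X_\perp^\top)^{-1}X_\perp x$ in $u^\perp$. Given $X_\perp$, the inner product of the latter with a fixed unit vector is a centered Gaussian. The reciprocal of its variance has the $\chi^2_{2a+3}$ distribution. So its density is at most $\sqrt{(2a+3)/(2\pi)}\le\sqrt a$. The projection of $e_1$ onto $u^\perp$ has length at least $\sqrt3/2$, which gives (iii).

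For (iv), each of the bounds
$$\sigma_{\max}(X)\le\sqrt\nu+2\sqrt n,\qquad\sigma_{\min}(X)\ge\sqrt\nu-2\sqrt n$$
fails with probability at most $e^{-n/2}$ (Davidson and Szarek 2001, Theorem II.13). By Halko, Martinsson and Tropp (2011, Proposition A.3), for $t\ge1$,
$$\mathbb P\Big(\sigma_{\min}(X)\le\frac{\nu-n+1}{e\,t\sqrt\nu}\Big)\le t^{-(\nu-n+1)}.$$
Take $t=2$, and define $l$ by $\sqrt{2l}=\max\{a/(e\sqrt\nu),\ \sqrt\nu-2\sqrt n\}$. Then $l\ge ca^2/n$, and $W\succeq lI$ on these events.

If $a\le72n$, then $\sigma_{\max}(X)/\sqrt{2l}\le3e\nu/a\le1200n/a\le\sqrt{\bar\kappa}$. Otherwise $\nu\ge144n$, and the ratio is at most $1.4\le\sqrt{\bar\kappa}$. ∎

**Lemma 9** (Hanzely and Richtárik 2019, convergence theorem for ACD with a diagonal smoothness matrix). Let $\psi$ be a quadratic with $I\preceq\nabla^2\psi\preceq\mathrm{diag}(v_i)$, and let $\bar v=\max_iv_i$. Run accelerated coordinate descent so that each iteration evaluates, at one point, the partial derivatives in a random set containing $i$ with probability $\sqrt{v_i/\bar v}$. Its iterates satisfy
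$$\mathbb E[\psi(y_t)-\min\psi]\le2\big(1-0.6/\sqrt{\bar v}\big)^t\big(\psi(y_0)-\min\psi\big).$$
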